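# When Clipping Breaks Neural-PI Frequency Control: An Exact Condition for Symmetric Action Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural-PI frequency controllers have a stability guarantee for every inertia, but they are implemented with action bounds that the guarantee does not cover. We determine when convergence survives this clipping. The setting is a connected lossless network with a balanced set-point, cost coefficients $c_i$, and symmetric bounds $|u_i|\le\rho h_i$. If the products $c_ih_i$ agree, every undisturbed trajectory whose line angles stay below $\pi/2$ converges, for every constant inertia and every scale $\rho$. If any two products differ, this fails for every network, damping, integral gain and stacked-ReLU policy. There is then an inertia profile $M_0$ such that, for all large $m$ and sufficiently small $\rho$, the inertia $mM_0$ produces at least a constant times $m^{1/4}$ exponentially stable limit cycles. With enough damping and a small integral gain, these cycles exist even though every pattern of partial saturation is linearly stable.

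## I. Introduction

The inertia of a power grid changes as synchronous machines go on and off line. A frequency controller is therefore most useful when its stability does not depend on inertia. Feng, Cui, Cortés and Shi [1] propose such a controller, called Neural-PI, which adds a monotone neural feedback to a distributed averaging integrator. Their Theorem 2 states exponential input-to-state stability for every fixed inertia. Their Theorem 3 builds on it to handle slowly switching inertia and online controller selection.

In the experiments of [1], the control action is clipped to an interval, and the authors note that their analysis omits this step. Clipping is monotone and leaves an interior equilibrium locally stable. One might expect it only to slow the recovery, at least when the damping is large or the integral gain is small.

We show that no choice of damping or gain ensures this for all inertias and all bound scales. What matters is the *price limit* of each bus, meaning its marginal cost at its action bound. For symmetric bounds and a balanced set-point, the contributions are the following.

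- **An exact condition.** Convergence within the usual angle region holds for every constant inertia and every scale of the bounds if and only if the price limits agree (Theorem 1).
- **Many stable oscillations.** Any mismatch gives at least a constant times $m^{1/4}$ stable limit cycles at inertia $mM_0$, for a suitable profile $M_0$, large $m$ and small bounds. The same profile works for every integral gain and policy (Theorem 2).
- **Failure of linear tests.** With enough damping and a small integral gain, no linearization of a partly saturated loop reveals these cycles (Theorem 3).

The results are asymptotic. They give no numerical value for the required inertia and do not contradict the 39-bus simulations in [1].

### A. Related Work

*1) Integral frequency control.* Distributed averaging control is analyzed in [3], [4], and the Neural-PI structure comes from [2]. Nonlinear and saturating responses are treated in [5], [6] under the assumption that the marginal cost curves are scaled copies of one another. The sufficiency half of Theorem 1 is a direct use of their type of energy function. General convex costs are handled in [7] by taking the integral gain small for a given plant. We choose the inertia after the gain, so there is no conflict. Anti-windup PI control of other capacity-limited networks is studied in [8]. Instability caused by *varying* inertia is exhibited in [9], whereas inertia is constant here.

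These frequency-control papers give sufficient conditions for their controllers. To our knowledge, the necessity of equal price limits and the limit cycles below are new.

*2) Oscillations in saturated loops.* A loop can oscillate although all its linearizations are stable, as the counterexamples to Kalman's conjecture show [10], [11]. Those plants are constructed for the purpose. Here the network, damping and controller are given, and only the inertia and the scale of the bounds are chosen.

We use three classical ideas: half-period maps for relay feedback [12], [13], the negative modal residues caused by noncollocated sensing and actuation [14], and the many attractors of weakly damped kicked rotors [15].

*Notation.* $\mathbf 1$ is the all-ones vector, $\mathrm j=\sqrt{-1}$, and $\operatorname{sat}_a$ is projection onto $[-a,a]$.

## II. Model and Problem Formulation

### A. Power System Model

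Take a connected graph with $n\ge2$ buses, incidence matrix $E$ and Laplacian $L=EE^\top$. As in [1], the angles $\delta\perp\mathbf 1$ and frequency deviations $\omega$ obey

$$
\dot\delta=\big(I-\tfrac1n\mathbf 1\mathbf 1^\top\big)\omega,\qquad
M\dot\omega=p-D\omega+u-EB\sin(E^\top\delta)+\Delta d. \tag{1}
$$

The inertia $M$, damping $D$ and line susceptances $B$ are positive diagonal matrices. The disturbance $\Delta d$ is zero except in Remark 2. Let $\mathcal D$ be the set of states with $\|E^\top\delta\|_\infty<\pi/2$.

### B. Control System Architecture

Let $C=\operatorname{diag}(c_i)$ with $c_i>0$, and let $k>0$. The clipped Neural-PI controller is

$$
u_i=\operatorname{sat}_{\rho h_i}\big(ks_i-\pi_i(\omega_i)\big),\qquad
\dot s=-C^{-1}\omega-kLCs. \tag{2}
$$

The positive vector $h$ is the shape of the bounds and $\rho>0$ is their scale. The price limit of bus $i$ is $\rho c_ih_i$.

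We assume the following throughout.

- The set-point is balanced and feasible: $p=EB\sin(E^\top\delta^*)$ for some $\delta^*\perp\mathbf 1$ with $\|E^\top\delta^*\|_\infty<\pi/2$.
- Each $\pi_i$ is nondecreasing and locally Lipschitz, with $\pi_i(0)=0$. It is $C^1$ on $[-\omega_0,0]$ and on $[0,\omega_0]$ for some $\omega_0>0$.

Every stacked-ReLU policy of [1] qualifies. The equilibrium $(\delta^*,0,0)$ lies strictly inside the bounds.

It is convenient to change coordinates. Define the prices $\lambda=kCs$, the dispatch shares $w=C^{-1}\mathbf 1/(\mathbf 1^\top C^{-1}\mathbf 1)$, and $\Pi=I-\mathbf 1w^\top$. Obtain $\theta$ from $\delta-\delta^*$ by adding the multiple of $\mathbf 1$ that makes $kw^\top\theta=-w^\top\lambda$. Put $y=w^\top\theta$ and $\eta=\Pi\lambda\in w^\perp$. Since $w^\top CL=0$,

$$
\dot\theta=\omega,\qquad \dot\eta=-kCL\eta-k\Pi\omega,\qquad \lambda=\eta-ky\mathbf 1. \tag{3}
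$$

The map $(\delta,\omega,s)\mapsto(\theta,\omega,\eta)$ is an affine bijection. The eigenvalues of $CL$ on $w^\perp$ are positive.

### C. Problem Formulation

Bounded inputs cannot unwind arbitrarily large integrator states at a uniform exponential rate. We therefore ask only for convergence.

**Definition 1 (Inertia-robust design).** Fix the network and $p,D,C,k,\pi,h$. The design is *inertia-robust* if, for every constant $M$ and every $\rho>0$, each solution of (1)–(2) that stays in $\mathcal D$ converges to $(\delta^*,0,0)$.

A *stable limit cycle* will mean a nonconstant periodic orbit whose return map is $C^1$ and has a derivative of spectral radius less than one. Such an orbit attracts an open set of initial states exponentially.

## III. Convergence and Oscillation Under Action Bounds

### A. The Exact Condition

**Theorem 1 (Equal price limits).** Under the assumptions of Section II, a design is inertia-robust if and only if

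$$
c_1h_1=c_2h_2=\dots=c_nh_n. \tag{4}
$$

Condition (4) involves neither the network nor $D$, $k$ or $\pi$. Sufficiency is proved in Appendix A. Necessity follows from Lemma 1 and Theorem 2 below.

### B. Stable Limit Cycles

Let $H=EB\operatorname{diag}(\cos E^\top\delta^*)E^\top$. For a positive diagonal matrix $M_0$, choose $M_0$-orthonormal modes

$$
He_l=\Omega_l^2M_0e_l,\qquad l=0,\dots,n-1,
$$

with $e_0\propto\mathbf 1$, $\Omega_0=0$, and $\Omega_l>0$ for $l\ge1$. Put

$$
a_l=w^\top e_l,\qquad b_l=h^\top e_l,\qquad r_l=a_lb_l,\qquad d_l=e_l^\top De_l.
$$

In particular, $r_0=\mathbf 1^\top h/\mathbf 1^\top M_0\mathbf 1>0$.

**Definition 2 (Pumping profile).** $M_0$ is *pumping* if $\Omega_1,\dots,\Omega_{n-1}$ are linearly independent over $\mathbb Q$ and some mode satisfies

$$
-\frac32<\frac{r_l\,d_0}{r_0\,d_l}<0. \tag{5}
$$

**Lemma 1 (Existence of pumping profiles).** If (4) fails, the pumping profiles form a set of positive Lebesgue measure.

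**Theorem 2 (Coexisting limit cycles).** Let $M_0$ be pumping. There is $\gamma>0$ with the following property. For every $k>0$ and every policy as in Section II, there is $m_0$ such that, for each $m\ge m_0$ and all sufficiently small $\rho$, system (1)–(2) with $M=mM_0$ has at least $\gamma m^{1/4}$ stable limit cycles in $\mathcal D$. The admissible range of $\rho$ depends on $m$.

On each of these cycles, every $u_i$ alternates between its two bounds. The period is $\Theta(m^{3/4})$, and

$$
\max\|\omega\|=\Theta(\rho m^{-1/4}),\qquad \max\|\delta-\delta^*\|=\Theta(\rho m^{1/4}).
$$

The proofs are in Appendices B and C. The idea is as follows. At high inertia the prices nearly agree, so the controller senses the single angle $y=w^\top\theta$. Without clipping it also acts along $w$. In saturation it acts along $h$, like the relay $u=-h\operatorname{sgn}y$. A mode with $r_l<0$ is sensed and driven with opposite signs, and its losses then feed the common frequency swing. That swing can lock to the mode when an odd harmonic of the square wave $u$ matches $\Omega_l$. Different harmonics give different cycles.

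**Remark 1 (Dwell times and online selection).** Constant inertia satisfies every dwell-time constraint. For small $\rho$, the cycles also stay below the 0.01 Hz trigger of [1, Algorithm 1], so that algorithm keeps its current controller. Hence, when (4) fails, no dwell time extends [1, Theorem 3] to (2) for all inertia modes and bound scales.

**Remark 2 (A transient can start the oscillation).** The pair $(\theta,\eta)$ in (3) is controllable from $\omega$, because its two blocks have disjoint spectra and surjective input maps. It remains controllable when $\omega$ is added as a state. Choose a path from the equilibrium to a cycle and solve (1) for $\Delta d$. For fixed $m$, this gives a disturbance of finite duration and size $O(\rho)$ after which the grid oscillates forever.

**Remark 3 (A remedy).** The buses can exchange the clipped prices $\operatorname{sat}_{\rho c_ih_i}(\lambda_i)$ in place of $\lambda_i$, following the structure of [6]. Appendix A shows that this variant is inertia-robust for every $h$.

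### C. Linear Tests Can Miss the Cycles

Let $G(\zeta)=(\zeta I+CL)^{-1}\Pi$, with the inverse taken on $w^\perp$. A *frozen loop* is obtained from (1)–(2) by linearizing the line flows and setting $u=N(ks-K\omega)$. Here $N$ and $K$ are constant and diagonal, with $0\le N_{ii}\le1$, $N\ne0$, and $0\le K_{ii}\le\bar K$. This covers every pattern in which at least one bus is unsaturated.

**Theorem 3 (Stable frozen loops).** Let $M_0$ be pumping, fix $\bar K$, and suppose $\min_iD_i>\|C^{-1}G(0)\|_2$. For each sufficiently small $k>0$, and then all sufficiently large $m$, every frozen loop with $M=mM_0$ is Hurwitz.

The proof is in Appendix D. Theorem 2 applies to the same parameters.

## IV. A Two-Bus Example

Take two buses joined by any line, with $p=0$, $C=D=I$ and $h=(1,2)$. The two resources cost the same, and one has twice the range of the other. For $M_0=\operatorname{diag}(1,\chi)$,

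$$
\frac{r_1}{r_0}=\frac{(\chi-1)(\chi-2)}{6\chi},\qquad
d_0=\frac2{1+\chi},\qquad d_1=1+\frac1\chi-d_0\ge d_0.
$$

The profile is therefore pumping exactly when $1<\chi<2$. Since $\|G(0)\|_2=1/2$, Theorem 3 applies as well.

For a small integral gain, large inertia and small bounds, this five-dimensional system has as many stable limit cycles as desired, while all its frozen loops are Hurwitz. Tightening the second bound to $h=(1,1)$ removes every cycle in $\mathcal D$.

## V. Conclusions

For symmetric bounds at a balanced set-point, Neural-PI control keeps its convergence at all inertias and all bound scales exactly when the price limits agree. Otherwise no retraining or retuning restores that property, although exchanging clipped prices does. We have not classified asymmetric bounds or found the least inertia at which a given network oscillates.

## Appendices

### A. Proof of Sufficiency in Theorem 1

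Let $\phi_i=\operatorname{sat}_{\rho c_ih_i}$, so that $u_i=c_i^{-1}\phi_i(\lambda_i-c_i\pi_i(\omega_i))$. Define

$$
\mathcal V=\tfrac12\omega^\top M\omega-\mathbf 1^\top B\cos(E^\top\delta)-p^\top\delta+\sum_i\frac1{kc_i}\int_0^{\lambda_i}\phi_i .
$$

Since $\dot\lambda=-k\omega-kCL\lambda$,

$$
\dot{\mathcal V}=-\omega^\top D\omega+\omega^\top\big(u-C^{-1}\phi(\lambda)\big)-\phi(\lambda)^\top L\lambda .
$$

The middle term is nonpositive by monotonicity. Under (4), all $\phi_i$ coincide. Each line $\{i,j\}$ then contributes $(\phi(\lambda_i)-\phi(\lambda_j))(\lambda_i-\lambda_j)\ge0$ to $\phi(\lambda)^\top L\lambda$. Hence $\dot{\mathcal V}\le0$.

In $\mathcal D$ the angles are bounded and $\mathcal V$ is coercive in $(\omega,\lambda)$, so a solution staying there is bounded. By LaSalle's principle, on its limit set $\omega\equiv0$ and $\phi(\lambda)\propto\mathbf 1$. Summing (1) gives $\mathbf 1^\top C^{-1}\phi(\lambda)=0$, so $\lambda=0$. Thus $EB\sin(E^\top\delta)=p$. Strict monotonicity of the sine on $[-\pi/2,\pi/2]$ gives $\delta=\delta^*$.

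For the variant in Remark 3, the last term of $\dot{\mathcal V}$ becomes $-\phi(\lambda)^\top L\phi(\lambda)$. The same argument then applies without (4). ∎

### B. Proof of Lemma 1

Write $M_0=\operatorname{diag}(M_i)$. From $\sum_le_le_l^\top=M_0^{-1}$ we get $\sum_{l\ge0}r_l=\sum_iw_ih_i/M_i$. If (4) fails, $h$ is not proportional to $w$. For $M_i=w_i^{1-t}h_i^t$ with $0<t<1$, Hölder's inequality is therefore strict:

$$
\frac{\sum_{l\ge0}r_l}{r_0}
=\frac{\big(\sum_iw_i^th_i^{1-t}\big)\big(\sum_iw_i^{1-t}h_i^t\big)}{\sum_ih_i}<1 .
$$

So some $r_l$ is negative, for this profile and all nearby ones.

As $M_0\to\operatorname{diag}(w)$,

$$
\sum_{l\ge1}a_l^2=\sum_i\frac{w_i^2}{M_i}-\frac1{\sum_iM_i}\to0 .
$$

Meanwhile the $b_l$ stay bounded, and $r_0$ and the $d_l$ stay between positive constants. Taking $t$ small gives a nonempty open set of profiles satisfying (5).

It remains to show that rational independence holds almost everywhere. Fix a nonzero integer vector $(n_l)$. Multiply the sums $\sum_l\pm n_l\Omega_l$ over all sign choices and all orderings of the frequencies. The product is a symmetric polynomial in the $\Omega_l^2$, and hence a polynomial in the $1/M_i$.

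This polynomial is not identically zero. Take $M_i=t^i$ with $t\to\infty$. All proper principal minors of $H$ are positive, so the $l$th elementary symmetric function of the squared frequencies is $\Theta(t^{-(1+\dots+l)})$. The $l$th largest squared frequency is then $\Theta(t^{-l})$, and one term dominates each sum.

The rationally dependent profiles thus lie in a countable union of null sets. ∎

### C. Proof of Theorem 2

We first pass to the limit $\rho\to0$. For the limit system we compute a half-period map, find a periodic orbit, and locate its multipliers. We then count the orbits and return to $\rho>0$.

Rescale $M_0$ so that $r_0=1$, which preserves (5). Label a mode satisfying (5) as mode 1, and choose its sign so that $a_1>0>b_1$.

*Scaling.* Put $\varepsilon=m^{-1/2}$ and let a prime denote differentiation in $\tau=\varepsilon t$. Divide $\theta$, $\eta$ and $u$ by $\rho$. As $\rho\to0$, the equations become

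$$
\begin{gathered}
M_0\theta''+\varepsilon D\theta'+H\theta=u,\qquad
\eta'=-\tfrac k\varepsilon CL\eta-k\Pi\theta',\\
u_i=\operatorname{sat}_{h_i}\big((\eta_i-ky)/c_i-\pi_i^0(\varepsilon\theta_i')\big).
\end{gathered}\tag{6}
$$

Here $\pi_i^0$ is linear on each half-line, with the one-sided slopes of $\pi_i$ at zero.

*Modal coordinates.* Write the first equation as $x'=Ax+\mathcal Bu$, where $x=(\theta,\theta')$. At $\varepsilon=0$, the matrix $A$ has simple eigenvalues $\pm\mathrm j\Omega_l$ and a Jordan block of size two at zero. The corresponding spectral subspaces are analytic in $\varepsilon$, and $(\mathbf 1,0)$ is always in the kernel. We can therefore write

$$
x=X(\mathbf 1,0)+Vf_0+\sum_{l\ge1}\operatorname{Re}(z_lf_l),
$$

where $f_0=(0,\mathbf 1)+O(\varepsilon)$ and $f_l=(e_l/(\mathrm j\Omega_l),e_l)+O(\varepsilon)$ satisfy $Af_0=(\mathbf 1,0)-\nu f_0$ and $Af_l=\mu_lf_l$. First-order perturbation theory and $\operatorname{tr}A=-\varepsilon\sum_{l\ge0}d_l$ give

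$$
\mu_l=\mathrm j\Omega_l-\varepsilon d_l/2+O(\varepsilon^2),\qquad \nu=\varepsilon d_0+O(\varepsilon^2).
$$

Since $u$ is bounded,

$$
X'=V+O(\varepsilon),\quad
V'=-\nu V+\frac{\mathbf 1^\top u}{\mathbf 1^\top h}+O(\varepsilon),\quad
z_l'=\mu_lz_l+e_l^\top u+O(\varepsilon). \tag{7}
$$

Up to errors $O(\varepsilon)(|V|+\|z\|)$,

$$
y=X+\sum_{l\ge1}\frac{a_l}{\Omega_l}\operatorname{Im}z_l,\qquad
\theta'=V\mathbf 1+\sum_{l\ge1}e_l\operatorname{Re}z_l. \tag{8}
$$

*Choice of resonance.* Set

$$
R_\circ=\sqrt{-\frac{b_1d_0}{6a_1d_1}} .
$$

Condition (5) says that $0<a_1R_\circ<1/2$. For $0<g<24a_1R_\circ/(d_0\Omega_1)$, define $\varphi_\circ\in(-\pi/2,0)$, $\kappa$, $\beta$ and $F$ by

$$
\sin\varphi_\circ=-\frac{d_0\Omega_1g}{24a_1R_\circ},\quad
\kappa=a_1R_\circ\cos\varphi_\circ,\quad
\beta=\frac4{1+2\kappa},\quad
F=\begin{pmatrix}1-\beta&1\\-\beta&1\end{pmatrix}.
$$

Since $0<\kappa<1/2$, we have $\det F=1$ and $-2<\operatorname{tr}F<0$. So $F^2$ has nonreal eigenvalues of modulus one.

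Fix a compact box $\mathcal Q$, with nonempty interior, of parameters $(g,\alpha_2,\dots,\alpha_{n-1})$ on which the following hold.

- **(N1)** No entry of $\frac12\mathbf 1+e_1R_\circ\cos\varphi_\circ$ vanishes.
- **(N2)** The numbers $e^{\pm2\mathrm j\alpha_l}$, $l\ge2$, are nonreal, distinct, and different from the eigenvalues of $F^2$.

Such a box exists because both conditions hold on an open dense set. It does not depend on $k$ or $\pi$.

Call $(\varepsilon,T)$ *admissible* if $\Omega_1T$ is a positive odd multiple of $\pi$ and $(\varepsilon T^2,\Omega_2T,\dots,\Omega_{n-1}T)\in\mathcal Q$, with angles taken modulo $2\pi$. We show that every admissible pair with large $T$ gives a stable limit cycle of (6) with least period $2T+o(1)$.

By compactness, it suffices to consider sequences with $T\to\infty$, $\varepsilon T^2\to g$, and $\Omega_lT\to\alpha_l$ modulo $2\pi$. Put $\alpha_1=\pi$. All order symbols below refer to such a sequence.

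On the section $y=0$, write

$$
V=T/2+v,\qquad z_1=TRe^{\mathrm j\varphi},
$$

and use $(v,R,\varphi,z_2,\dots,z_{n-1},\eta)$ as coordinates.

**Lemma 2 (Half-period map).** Fix a compact set of section coordinates on which $0<a_1R<1/2$. For large $T$, a solution starting there has $y>0$ until it crosses $y=0$ transversally at time $S=T+\sigma$, with $\sigma=O(1)$. Mark the coordinates of the negative of the state at time $S$ by a superscript $+$. With $\Sigma=\sin\varphi+\sin(\varphi+\Omega_1\sigma)$, the following hold up to uniform $o(1)$ errors:

$$
\begin{aligned}
v-\frac\sigma2-\frac{d_0g}{12}&=\frac{a_1R}{\Omega_1}\Sigma,\\
v^+=\sigma-v,\qquad \varphi^+&=\varphi+\Omega_1\sigma,\qquad \eta^+=0,\\
T(R^+-R)&=-\frac{d_1g}2R+\frac{b_1}{\Omega_1}\Sigma,\\
z_l^+&=-e^{\mathrm j(\alpha_l+\Omega_l\sigma)}\Big(z_l+\frac{\mathrm jb_l}{\Omega_l}\Big)+\frac{\mathrm jb_l}{\Omega_l}\quad(l\ge2).
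\end{aligned}\tag{9}
$$

*Proof.* On $[0,2T]$, (7) gives $V,z=O(T)$. Since $H\mathbf 1=0$, also $\theta',\theta''=O(T)$. Thus $\varepsilon\theta'=O(1/T)$ and

$$
\eta(\tau)=e^{-kCL\tau/\varepsilon}\eta(0)+O(1/T).
$$

Hence there is a constant $Y$ such that $u=-h\operatorname{sgn}y$ whenever $|y|\ge Y$.

On any fixed interval $[0,\tau_0]$,

$$
y'=T\big[\tfrac12+a_1R\cos(\varphi+\Omega_1\tau)\big]+O(1).
$$

So $y$ increases there and reaches $Y$ in time $O(1/T)$.

As long as $u=-h$ outside a set of times of measure $O(1/T)$, integrating (7) and using (8) gives

$$
\begin{aligned}
z_l(\tau)&=e^{\mu_l\tau}\big(z_l+\mathrm jb_l/\Omega_l\big)-\mathrm jb_l/\Omega_l+O(1/T),\\
V(\tau)&=V-\tau-\nu\big(V\tau-\tau^2/2\big)+O(1/T),\\
y(\tau)&=V\tau-\frac{\tau^2}2-\nu\Big(\frac{V\tau^2}2-\frac{\tau^3}6\Big)
+\frac{a_1RT}{\Omega_1}\big[\sin(\varphi+\Omega_1\tau)-\sin\varphi\big]+O(1).
\end{aligned}\tag{10}
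$$

Variables without an argument denote initial values. In particular, $y(\tau)=\tau(T-\tau)/2+O(T)$. For a large constant $\tau_0$, the first return to $Y$ therefore lies in $[T-\tau_0,T+\tau_0]$.

Within any bounded distance of $T$,

$$
y'=T\big[-\tfrac12+a_1R\cos(\varphi+\Omega_1\tau)\big]+O(1).
$$

So $y$ falls from $Y$ to $0$ transversally in time $O(1/T)$, and (10) holds up to $S$.

Now put $\tau=T+\sigma$ in (10) and use $e^{\mathrm j\Omega_1T}=-1$. The equation $y(S)/T=0$ is the first line of (9). The formulas for $v^+$, $\eta^+$ and $z_l^+$ follow directly. For mode 1,

$$
R^+e^{\mathrm j\varphi^+}
=e^{\mathrm j\Omega_1\sigma}\Big[\Big(1-\frac{d_1g}{2T}\Big)Re^{\mathrm j\varphi}+\frac{\mathrm jb_1}{\Omega_1T}\Big]+\frac{\mathrm jb_1}{\Omega_1T}+o(1/T).
$$

Taking the argument and the modulus gives the remaining two formulas. ∎

**Lemma 3 (Periodic orbit).** For large $T$, system (6) has a periodic orbit with exactly two zeros of $y$ per period, separated by times $T+o(1)$. At both zeros, after negating the state at the downward one, $(v,R,\varphi)\to(0,R_\circ,\varphi_\circ)$ and the remaining coordinates stay bounded.

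*Proof.* Negating the state only replaces $\pi_i^0(\cdot)$ by $-\pi_i^0(-\,\cdot)$, so Lemma 2 applies to both halves of a revolution.

Let $\Psi_T$ be the full return map minus the identity, with its $R$ component multiplied by $T$. It is continuous by transversality. The first line of (9) determines $\sigma$ smoothly, because the difference of its sides has $\sigma$-derivative at most $-1/2+a_1R<0$.

Consider the point $\mathbf x_\circ$ with $v=0$, $R=R_\circ$, $\varphi=\varphi_\circ$ and $\eta=0$, and with $z_l$ the fixed point of the last line of (9) at $\sigma=0$. That fixed point exists by (N2). Near $\mathbf x_\circ$, the maps $\Psi_T$ converge uniformly to a smooth map $\Psi$. Substitution in (9) gives $\sigma=0$ and $\Psi(\mathbf x_\circ)=0$.

We check that $J=D\Psi(\mathbf x_\circ)$ is invertible. Put $q=a_1R\sin\varphi/\Omega_1$. For a vector in $\ker J$, mark variations by hats and index the two half-periods by 1 and 2. Then (9) gives

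$$
\begin{gathered}
\hat q_2-\hat q_1=\kappa\hat\sigma_1=-\kappa\hat\sigma_2,\qquad
\hat\sigma_1=\hat v_1+\hat v_2=\hat\sigma_2,\\
\hat v_i-\hat\sigma_i/2=\hat q_1+\hat q_2\quad(i=1,2).
\end{gathered}
$$

Since $\kappa>0$, all six variations vanish. The $R$ component then reads $-2d_1g\hat R=0$, so $\hat R=\hat\varphi=0$. The remaining components read $(e^{2\mathrm j\alpha_l}-1)\hat z_l=0$ and $\hat\eta=0$. Thus $\ker J=\{0\}$.

It follows that $\mathbf x\mapsto\mathbf x-J^{-1}\Psi_T(\mathbf x)$ maps any sufficiently small closed ball about $\mathbf x_\circ$ into itself once $T$ is large. Brouwer's theorem gives zeros of $\Psi_T$ converging to $\mathbf x_\circ$. ∎

**Lemma 4 (Stability).** For large $T$, the orbit of Lemma 3 is a stable limit cycle.

*Proof.* **Step 1: the variational equation.** On the orbit,

$$
\eta(\tau)=-k\int_0^\infty e^{-kCLt/\varepsilon}\,\Pi\theta'(\tau-t)\,dt,
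$$

so $\eta,\eta'=O(1/T)$. The argument of $\operatorname{sat}_{h_i}$ is therefore $-ky/c_i+O(1/T)$. All buses are strictly saturated outside two windows of a common length $O(1/T)$, centered at the zeros of $y$.

In these windows,

$$
\theta'=\pm T\big(\tfrac12\mathbf 1+e_1R_\circ\cos\varphi_\circ\big)+o(T).
$$

By (N1), the orbit avoids the corner of each $\pi_i^0$ there. The argument of the saturation has derivative $-ky'/c_i+O(1/T)\ne0$, so it passes $\pm h_i$ transversally. The vector field is continuous, and hence the flow is $C^1$ near the orbit. Its derivative solves the linearization of (6) with

$$
\hat u=N(\tau)\big[C^{-1}(\hat\eta-k\hat y\mathbf 1)-\varepsilon K(\tau)\hat\theta'\big].
$$

The diagonal matrix $N$ indicates the unsaturated buses, and $K$ is bounded.

Across a window, $y'$ changes by $O(1)$. Thus

$$
\int N_{ii}\,d\tau=\frac{2c_ih_i}{k|y'|}+O(T^{-2}),
$$

with $y'$ evaluated at the zero of $y$. Moreover $2T/|y'|\to\beta$. By variation of constants, the transition from the start of one window to the start of the next is

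$$
\hat x\mapsto e^{AS}\Big[\hat x-\frac2{|y'|}\mathcal Bh\,\hat y+O(T^{-2})\Big],\qquad
T\hat\eta\mapsto O(1/T). \tag{11}
$$

The error terms are linear maps of $(\hat x,T\hat\eta)$ with the stated norms. The second estimate uses that $\hat\theta'$ stays bounded for unit initial data.

**Step 2: the limiting transition.** Use the coordinates $(\hat X,P,\hat z,T\hat\eta)$, where $P=T\hat V$. Let $U_+$ and $U_-$ be the $\hat x$-to-$\hat x$ blocks of the two transitions. All other blocks are $O(1/T)$.

The vector $\mathcal Bh$ has zero $\theta$ component, so the rank-one term in (11) has zero trace. Therefore

$$
\det U_\pm=e^{S\operatorname{tr}A}\big(1+O(T^{-2})\big)=1-\frac gT\sum_{l\ge0}d_l+o(1/T). \tag{12}
$$

With $\hat y=\hat X+\sum_{l\ge1}a_l\operatorname{Im}\hat z_l/\Omega_l$, each $U_\pm$ acts by

$$
\begin{gathered}
P^+=P-\beta\hat y+o(1),\qquad \hat X^+=\hat X+P^++o(1),\\
\hat z_l^+=e^{\mu_lS}\big(\hat z_l-\beta b_l\hat y/T\big)+o(1/T).
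\end{gathered}\tag{13}
$$

Their common limit $U$ is block triangular. Its diagonal blocks are $F$ and the rotations by $\alpha_1,\dots,\alpha_{n-1}$, and these have disjoint spectra. So there is a constant real matrix $Q$ such that replacing $(\hat X,P)$ by $(\hat X,P)-Q\hat z$ makes $U$ block diagonal. Call the resulting planes $0,1,\dots,n-1$.

Along an orbit of $U$, the second difference of $\hat X$ equals $-\beta\hat y$. On plane $l\ge1$, it also equals $(2\cos\alpha_l-2)\hat X$. Hence, on that plane,

$$
\hat y=\frac{2-2\cos\alpha_l}{2-2\cos\alpha_l-\beta}\cdot\frac{a_l}{\Omega_l}\operatorname{Im}\hat z_l .
$$

The denominator is nonzero because $e^{\mathrm j\alpha_l}$ is not an eigenvalue of $F$.

In the $l$th diagonal block of (13), the kick therefore adds a multiple of $\operatorname{Im}\hat z_l$ to $\operatorname{Re}\hat z_l$. This is a shear and has determinant one. That diagonal block of $U_\pm$ thus has determinant

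$$
|e^{\mu_lS}|^2+o(1/T)=1-gd_l/T+o(1/T). \tag{14}
$$

The off-diagonal blocks of $U_\pm$ are $o(1)$ in block row 0 and $O(1/T)$ in all other rows.

**Step 3: separating the blocks.** Consider real matrices

$$
\begin{pmatrix}A_1&A_2\\A_3&A_4\end{pmatrix},
$$

where $A_2,A_3\to0$ and $A_1,A_4$ converge to limits with disjoint spectra. The implicit function theorem gives $Z=O(\|A_3\|)$ with $A_3+A_4Z=Z(A_1+A_2Z)$. The spectrum is then the union of the spectra of $A_1+A_2Z$ and $A_4-ZA_2$. So separating the two blocks changes each by $O(\|A_2\|\|A_3\|)$.

Apply this to the monodromy matrix, which is the product of the two transitions. Separate the $\hat\eta$ block first, then plane 0, and then the other planes one at a time. Each change is $o(1/T)$. The cross terms in the diagonal blocks of the product are also $o(1/T)$.

The multipliers therefore consist of $n-1$ numbers tending to zero and the eigenvalues of real $2\times2$ matrices $W_0,\dots,W_{n-1}$. Here $W_0\to F^2$, and $W_l$ tends to rotation by $2\alpha_l$ for $l\ge1$. By (14),

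$$
\det W_l=1-2gd_l/T+o(1/T) \tag{15}
$$

for $l\ge1$. The product of all $n$ determinants is $\det(U_-U_+)+o(1/T)$. By (12), equation (15) holds for $l=0$ as well.

For $l\ne1$, the eigenvalues of $W_l$ are a nonreal conjugate pair. Their modulus is $\sqrt{\det W_l}<1$. The multiplier 1, which every periodic orbit has, must then belong to $W_1$. The other eigenvalue of $W_1$ is $\det W_1\in(0,1)$. All nontrivial multipliers lie inside the unit circle. ∎

*Counting.* For given $\varepsilon$, the constraint on $\varepsilon T^2$ restricts the odd integer $\Omega_1T/\pi$ to an interval $[t_1\varepsilon^{-1/2},t_2\varepsilon^{-1/2}]$, with fixed $0<t_1<t_2$. The numbers $1,\Omega_2/\Omega_1,\dots,\Omega_{n-1}/\Omega_1$ are rationally independent. By Weyl's equidistribution theorem, a positive asymptotic fraction of those odd integers meet the angle constraints.

For small $\varepsilon$ this gives at least $\gamma\varepsilon^{-1/2}=\gamma m^{1/4}$ admissible values of $T$. Their cycles are distinct, because their least periods are $2T+o(1)$. By (8) and (10), the amplitudes of $\theta'$ and $E^\top\theta$ are $\Theta(T)=\Theta(m^{1/4})$.

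*Return to $\rho>0$.* Fix $m$, so that finitely many cycles are involved. The scaled line flows converge to $H\theta$ in $C^1$ on compact sets. The scaled policies $\pi_i(\rho\,\cdot)/\rho$ converge to $\pi_i^0$ locally uniformly, and in $C^1$ away from zero.

By Step 1, on each cycle bus $i$ is strictly saturated whenever $\theta_i'=0$, and all saturation corners are crossed transversally. Nearby solutions for small $\rho$ therefore cross the same corners at nearby times. The coefficients of their variational equations are bounded and converge almost everywhere, so the return maps converge in $C^1$.

Each attracting fixed point thus persists for small $\rho$. The resulting cycles lie within $O(\rho)$ of the equilibrium, and hence in $\mathcal D$. Undoing the scaling gives the stated periods and amplitudes. ∎

### D. Proof of Theorem 3

Use the time $\tau=\varepsilon t$, with $\varepsilon=m^{-1/2}$. Suppose a frozen loop has an eigenvalue $\zeta$ with $\operatorname{Re}\zeta\ge0$. By (3), its eigenvector satisfies $\eta=-\varepsilon\zeta G(\varepsilon\zeta/k)\theta$, with $\theta\ne0$. Hence $-\zeta^2$ is an eigenvalue of $M_0^{-1}(H+Z_0+\varepsilon\zeta\Gamma)$, where

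$$
Z_0=kNC^{-1}\mathbf 1w^\top,\qquad \Gamma=D+NK+NC^{-1}G(\varepsilon\zeta/k).
$$

Since $G$ is bounded on the closed right half-plane, $\zeta$ is bounded uniformly in $N$, $K$ and $k,\varepsilon\le1$.

The eigenvalues $\Omega_l^2$ are simple. For small $Z$, the eigenvalues $\Lambda_l(Z)$ of $M_0^{-1}(H+Z)$ are therefore analytic in $Z$ and real for real $Z$. Their differentials at zero are $Z\mapsto e_l^\top Ze_l$.

For small $k$, every $\Lambda_l(Z_0)$ is positive. For $l=0$, this holds because $Z_0\ne0$ has nonnegative entries, so $e_0^\top Z_0e_0$ is at least a fixed positive multiple of $\|Z_0\|$.

For some $l$ we thus have

$$
\zeta^2+\varepsilon\tilde d\,\zeta+\Lambda_l(Z_0)=0,\qquad
\tilde d=e_l^\top\big(D+NK+NC^{-1}G(0)\big)e_l+O(k+\varepsilon/k).
$$

The damping assumption makes $\operatorname{Re}\tilde d>0$, uniformly in $N$ and $K$, when first $k$ and then $\varepsilon$ are small. Also $\zeta\ne0$. Dividing by $\zeta$ gives

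$$
0\le\operatorname{Re}\big(\zeta+\Lambda_l(Z_0)/\zeta\big)=-\varepsilon\operatorname{Re}\tilde d<0,
$$

a contradiction. ∎
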